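# Monosynaptic inference without a separation of timescale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The injected synchrony model of Platkiewicz et al. gives an unbiased estimate of the number of spikes that one neuron transmits to another, even when background firing changes arbitrarily between intervals of length Δ. That theorem and its later extension require the synapse to act faster than Δ. Here we remove this requirement. Transmitted spikes arrive after random delays that may span many intervals, and nothing is assumed about which presynaptic spikes transmit. For a known delay law, we give a necessary and sufficient condition for exactly unbiased estimation. It holds for every presynaptic train unless the delay density is piecewise constant. For an unknown delay law on a range longer than Δ, unbiased estimation is generally impossible, but the count can still be recovered. With $n$ presynaptic bursts in generic position, the minimax error is $n^{2/3}$, up to one factor of $\log n$. With isolated presynaptic spikes and an unknown bounded delay density, it is of order exactly $\sqrt n\log n$.

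## 1 Introduction

Extracellular recordings show when neurons fire, but not why. A short-latency peak in the cross-correlogram of two cells is evidence for a monosynaptic connection (Fujisawa et al., 2008; English et al., 2017). Shared input also produces correlations, however, and it may fluctuate too quickly to be estimated. Conditional inference avoids estimating it: background spikes are taken to be uniform within intervals of length Δ, given arbitrary counts in those intervals (Amarasingham et al., 2012).

On this basis, Platkiewicz et al. (2019) modeled a postsynaptic train as a background train plus $\theta$ injected spikes, each at a known, exact lag from a presynaptic spike. Their theorem gives an unbiased estimator of $\theta$ if the nonzero presynaptic counts are constant, or if all labelings of the postsynaptic spikes are equally likely. Saccomano et al. (2024), in the strongest extension we know of, dispensed with both conditions. They allow excitation or inhibition anywhere in a known window, narrower than Δ, after each presynaptic spike. They also require *positivity*: the windows must not fill any interval.

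Both results measure the background in the part of each interval that the synapse cannot reach. A slow synapse leaves no such part. If the window is kept narrow, late spikes are missed; Platkiewicz et al. observed such underestimation in simulations with slow synaptic decay. If the window is widened until it fills an interval, the estimator is undefined.

Here we show that a protected part of the interval is unnecessary. It can be replaced by the assumption that transmitted spikes share a delay law, which need be neither short nor known. We determine when unbiasedness survives, and how accurately $\theta$ can be estimated when it does not.

## 2 Results

We first add random delays to the injected synchrony model. We then treat point estimation with a known delay law, an arbitrary unknown law, and an unknown law with bounded density. Formal statements and proofs are in the Methods.

### 2.1 Injected spikes with dispersed delays

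#### 2.1.1 Formulation

Time is continuous and measured in units of Δ, so the *intervals* are $[k,k+1)$, $k\in\mathbb Z$. The reference (presynaptic) train $\mathbf R=(R_1<R_2<\cdots)$ is finite. The target train $\mathbf T$ is the superposition of a finite background train $\mathbf B$ and an injected train $\mathbf I$.

Let $N_k(\mathbf B)$ be the number of background spikes in $[k,k+1)$, and $m_j$ the number of spikes injected by $R_j$. We call these variables *the counts*. Given $\mathbf R$ and the counts, the target spikes are independent, and:

- each background spike is uniform on its interval;
- each spike injected by $R_j$ falls at $R_j$ plus a delay with law $\kappa$ on $[0,\infty)$.

We write $\kappa_j$ for the translate of $\kappa$ by $R_j$. The problem is to estimate $\theta=\sum_j m_j$ from $(\mathbf R,\mathbf T)$.

#### 2.1.2 Interpretation

The counts may depend on one another and on $\mathbf R$. Transmission may therefore facilitate, depress, or follow the same hidden state that drives the background. Only the shape of the response is shared across reference spikes. The model of Platkiewicz et al. corresponds to a $\kappa$ that is uniform on one time bin.

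### 2.2 Point estimation of $\theta$

#### 2.2.1 A known delay law

For a weight function $w$, put $\mathbf T(w)=\sum_i w(T_i)$. Call $w$ *balanced* if it is bounded, Borel, and integrates to zero over every interval. The background then contributes nothing to the mean of $\mathbf T(w)$. If also $\int w\,d\kappa_j=1$ for every $j$, then $\mathbf T(w)$ is unbiased.

Theorem 1 gives the exact condition for such a weight to exist, and shows that no estimator is unbiased otherwise. The condition holds for **every** reference train unless $\kappa$ has a piecewise constant density. For exponential delays with any time constant, the weight has a closed form (S1 Appendix).

The theorem also permits arbitrary insertion and deletion of spikes in a known synchrony region $\mathcal S$. Suppose this is the only synaptic effect, and let $q_k$ be the length of $\mathcal S\cap[k,k+1)$. The condition then reduces to positivity, $q_k<1$, and the weight is

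$$
w_0(t)=\frac{\mathbb 1\{t\in\mathcal S\}-q_k}{1-q_k},\qquad t\in[k,k+1). \tag{1}
$$

This is the estimator of Saccomano et al. When the nonzero $q_k$ are equal, it is that of Platkiewicz et al.

#### 2.2.2 An unknown delay law

From here on $\mathcal S$ is empty, and $\kappa$ is an unknown law on $[0,L]$, with $L>1$ known. To obtain error bounds we limit the size of the counts. For a constant $b\ge1$, assume

$$
m_j\le b,\qquad E\Big[\prod_k(1+x_k)^{N_k(\mathbf B)}\,\Big|\,\mathbf R\Big]\le\exp\Big(b\sum_kx_k\Big)\quad\text{for all }x_k\ge0. \tag{2}
$$

The second inequality holds for arbitrarily dependent counts bounded by $b$. It also holds for Poisson counts with random rates bounded by $b$. For a class $\mathcal K$ of delay laws, define

$$
\operatorname{Risk}(\mathbf R,\mathcal K)=\inf_{\hat\theta}\ \sup\ E\big[\,|\hat\theta-\theta|\ \big|\ \mathbf R\big],
$$

where the supremum is over $\kappa\in\mathcal K$ and all laws of the counts satisfying (2).

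The main result, Theorem 2, takes $\mathcal K$ to be **all** laws on $[0,L]$. Suppose the reference consists of $n$ separated bursts of bounded size, in generic position relative to the intervals. Responses within a burst may overlap freely. Then the expected risk is $O(n^{2/3}\log n)$, while $\theta$ can be of order $n$. The exponent $2/3$ cannot be improved. For a Poisson reference observed over $t$ intervals, the expected risk lies between constant multiples of $t^{2/3}$ and $t^{2/3}\log^5t$ (S2 Appendix).

The estimator does not try to learn $\kappa$. For each pair $\alpha,\beta$ in a finite set of candidate laws, we construct a balanced weight $w_{\alpha\beta}$ that is nearly unbiased under *both*. We then take

$$
\hat\theta=\min_\alpha\max_\beta\mathbf T(w_{\alpha\beta}). \tag{3}
$$

This way of combining pairwise estimators is due to Juditsky and Nemirovski (2018); see also Cai and Low (2004). The new step is the construction of the weights. A delay law can imitate the background at some positions of a burst, but a dimension count shows that two laws together can do so at very few.

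#### 2.2.3 Bounded delay densities

The lower bound of order $n^{2/3}$ uses a broad response whose edges are hidden under tall, narrow peaks. Bounding the delay density excludes this, and Theorem 3 gives an error of order $\sqrt n\log n$ in two settings:

1. The reference spikes are isolated and evenly positioned, and the density is otherwise arbitrary.
2. The reference consists of generic bursts, and the density belongs to a finite-dimensional family.

The logarithm is necessary. It is needed even when the delay is uniform over a range of length Δ and only the latency is unknown.

## 3 Discussion

### 3.1 What replaces the separation of timescale

With an unknown law, the estimator relies on a shared delay law and on variation in the position of reference spikes within their intervals. Neither can simply be dropped. Suppose each of $n$ well-separated reference spikes can reach a whole interval. If each has its own unknown delay law, that law may be uniform on the interval. If all occupy the same position, a single law may be uniform on all $n$ intervals. In either case $n$ injected spikes look exactly like $n$ background spikes, and the risk is at least $n/2$.

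### 3.2 Other approaches to slow coupling

Kobayashi et al. (2019) fit a regularized linear model to the cross-correlogram. Chen et al. (2023) fit a Hawkes model with a smoothed reference train as a covariate, and point out that jitter methods need the coupling to be faster than the background. Sansonnet and Tuleau-Malot (2013) test for a nonparametric response over a constant background. These models give every reference spike the same response amplitude. Here each reference spike and each interval has its own nuisance parameter.

For isolated spikes, our problem resembles recovering a low-rank kernel from its values away from the diagonal (Descary and Panaretos, 2019). We need only its total mass, which can be estimated without regularity of the factors.

### 3.3 Toward sharper and faster estimators

Theorem 2 leaves a logarithmic gap. For overlapping responses with an arbitrary bounded density, we do not know whether $\sqrt n\log n$ is attainable. Estimator (3) searches a large candidate set, so it establishes a rate without yet giving a practical algorithm. Finally, the intervals are assumed known and the background exactly uniform within them. Sensitivity to that assumption, and to postsynaptic resets, is not treated here.

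## 4 Methods

### 4.1 Preliminary notation

Write $e(x)=e^{2\pi ix}$ and $\nu=\mathrm{Leb}+\sum_j\kappa_j$. Set $h=\min(1,L-1)$.

A *burst* is a run of consecutive reference spikes, with first spike $t_0$ and last spike $t_1$. It has three attributes:

- Its *shape* is the list of offsets $r$ of its spikes from $t_0$.
- Its *phase* is $u=\lceil t_0\rceil-t_0\in[0,1)$, viewed as a point on the circle.
- Its *span* is the union of the intervals that meet $[t_0,t_1+L]$.

In the local time $s=t-t_0$, the interval boundaries are $u+\mathbb Z$. We use two descriptions of the reference train.

**G$(n,K)$ [Generic bursts].** The random train $\mathbf R$ is divided into $n$ known bursts with disjoint spans. Each has at most $K$ spikes and a span of length at most $K$. For every Borel set of (shape, phase) pairs whose sections at fixed shape have length at most $\epsilon$, burst $i$ falls in that set with probability at most $K\epsilon$, given the earlier bursts.

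**E$(n,A)$ [Evenly spread isolated spikes].** The fixed train $\mathbf R$ consists of $n$ single-spike bursts with disjoint spans. Every arc of length $x\ge n^{-1/2}$ contains between $nx/A$ and $Anx$ of their phases.

Examples are given in the S2 Appendix. For random $\mathbf R$, a bound on $E\operatorname{Risk}$ means that the risk is dominated by a function of $\mathbf R$ whose mean satisfies the bound.

Say that $R_j$ *covers* the interval $[\lceil R_j\rceil,\lceil R_j\rceil+1)$ if $\lceil R_j\rceil+1\le R_j+L$. Let $n_*$ be the number of covered intervals. If $L\ge2$, then $n_*\ge n$ under either description.

All weights for unknown laws come from one construction. Given a burst and a $C^1$ function $\chi$ of period one with $\chi(u)=0$, put

$$
w(t_0+s)=\frac{d}{ds}\big[s\chi(s)\big]\ \text{ on the span},\qquad w=0\ \text{ elsewhere}. \tag{4}
$$

This weight is balanced, because $s\chi(s)$ vanishes at the interval boundaries. For a law $f$ on the span, in local time, its mean is

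$$
\mu_f(\chi):=\int(s\chi)'\,df .
$$

The functional $\mu_f$ is linear, and $\mu_f(1)=1$.

### 4.2 Unbiased estimation

Fix $\mathbf R$, a bounded Borel set $\mathcal S$, and a finite list of known laws $\kappa_j$. The set and the list may be empty. After $\mathbf B+\mathbf I$ is generated, allow finitely many spikes to be inserted or deleted in $\mathcal S$ by any rule, and set $\theta=|\mathbf T|-|\mathbf B|$.

An estimator is *unbiased* if $E[\hat\theta-\theta]=0$ for all fixed counts and all such rules. A *step measure* is a finite signed measure whose density is constant on every interval.

**Theorem 1.** *The following are equivalent.*

1. *An unbiased estimator of $\theta$ exists.*
2. *Every step measure that agrees outside $\mathcal S$ with a linear combination of the $\kappa_j$ has total mass zero.*
3. *$\mathbf T(w)$ is unbiased for some balanced $w$.*

*If $\mathcal S$ is empty and the $\kappa_j$ are the translates by $R_j$ of a law $\kappa$ on $[0,\infty)$, these statements hold for every $\mathbf R$, unless $\kappa$ has a piecewise constant density with finitely many jumps in each bounded set.*

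**Proof.** Clearly 3 implies 1.

Assume 1, and let $w(t)$ be the value of the estimator on the one-spike train $\{t\}$. Apply unbiasedness to a single background spike, a single injected spike, and a single insertion. This gives

$$
\int_k^{k+1}w=0,\qquad\int w\,d\kappa_j=1,\qquad w=1\text{ on }\mathcal S, \tag{5}
$$

with the integrals absolutely convergent. Let the step measure $g$ agree with $f=\sum c_j\kappa_j$ outside $\mathcal S$. Then $w$ is $|g|$-integrable and $\int w\,dg=0$. Hence

$$
g(\mathbb R)=\int(1-w)\,dg=\int(1-w)\,df=0,
$$

which is 2.

Assume 2. Every $q_k$ is less than one, since otherwise Lebesgue measure on that interval would violate 2 with the zero combination. Only finitely many $q_k$ are nonzero. So $w_0$ in (1) is balanced and equals one on $\mathcal S$.

Let $\mathcal V$ be the space of vectors $(\int w\,d\kappa_j)_j$, as $w$ ranges over balanced weights vanishing on $\mathcal S$. Take $c\perp\mathcal V$ and put $f=\sum c_j\kappa_j$. For a Borel set $X\subset D_k:=[k,k+1)\setminus\mathcal S$, the weight $\mathbb 1_X-\mathrm{Leb}(X)\mathbb 1_{D_k}/(1-q_k)$ shows that

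$$
f(X)=\mathrm{Leb}(X)\,f(D_k)/(1-q_k).
$$

Thus $f$ agrees outside $\mathcal S$ with a step measure $g$, and

$$
\sum_jc_j\int(1-w_0)\,d\kappa_j=\int(1-w_0)\,dg=g(\mathbb R)=0 .
$$

The vector $(\int(1-w_0)\,d\kappa_j)_j$ therefore lies in $\mathcal V^{\perp\perp}=\mathcal V$. Adding a corresponding weight to $w_0$ gives a balanced $w$ satisfying (5). Insertions and deletions in $\mathcal S$ do not change $\mathbf T(w)-\theta$, and without them its mean is zero. This proves 3.

For the last assertion, suppose 2 fails. Then $f=\sum c_j\kappa_j$ is a step measure for some $c\ne0$. Let $j$ be the first index with $c_j\neq0$. Then

$$
c_j\,\kappa(\cdot)=f(\cdot+R_j)-\sum_{i>j}c_i\,\kappa\big(\cdot-(R_i-R_j)\big).
$$

Choose $\delta>0$ below all the differences $R_i-R_j$, $i>j$. If $\kappa$ has a piecewise constant density with finitely many jumps on $(-\infty,x)$, this identity shows that it has one on $(-\infty,x+\delta)$. It has one on $(-\infty,0)$, so induction completes the proof. ∎

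### 4.3 Three lemmas

The first lemma bounds the error of (3).

**Lemma 1.** *Fix $\mathbf R$ and $\kappa$, and assume (2). Let $\mathcal W$ be a finite family of balanced, compactly supported weights with*

$$
\log(2|\mathcal W|)\le H,\qquad|w|\le W,\qquad\int w^2d\nu\le V .
$$

*Suppose all the $w_{\alpha\beta}$ lie in its convex hull. Suppose also that, for some candidate $\kappa^\circ$, we have $\sum_j|\int w_{\alpha\beta}\,d\kappa_j-1|\le Q$ whenever $\kappa^\circ\in\{\alpha,\beta\}$. Then*

$$
E|\hat\theta-\theta|\le2\sqrt{bVH}+2WH+bQ .
$$

**Proof.** Put $\xi(w)=\mathbf T(w)-\sum_jm_j\int w\,d\kappa_j$, which is linear in $w$. Since

$$
\min_\alpha\mathbf T(w_{\alpha\kappa^\circ})\le\hat\theta\le\max_\beta\mathbf T(w_{\kappa^\circ\beta}),
$$

we have $|\hat\theta-\theta|\le\max_{\mathcal W}|\xi|+bQ$.

Given the counts, $\xi(w)$ is a sum of independent centered terms bounded by $2W$. For $|\lambda|\le1/(2W)$, use $e^x\le1+x+x^2$ on $[-1,1]$ and then (2):

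$$
Ee^{\lambda\xi(w)}\le E\prod_k\Big(1+\lambda^2\!\int_k^{k+1}\!w^2\Big)^{N_k(\mathbf B)}\prod_j\Big(1+\lambda^2\!\int w^2d\kappa_j\Big)^{m_j}\le e^{b\lambda^2V}.
$$

Jensen's inequality gives $E\max_{\mathcal W}|\xi|\le H/\lambda+b\lambda V$ for $0<\lambda\le1/(2W)$. Take $\lambda=\min\{\sqrt{H/(bV)},1/(2W)\}$. ∎

The second lemma is the dimension count, a version of the classical Gram matrix bound for large values of exponential sums. Give $\mathbb C^p$ the inner product $\langle x,y\rangle=p^{-1}\sum x_l\bar y_l$. For integer frequencies $k_1,\dots,k_p$, let $v(s)=(e(k_ls))_{l\le p}$, a unit vector.

**Lemma 2.** *For integers $K,M\ge1$, there is a list of $p\le CK^2\log(2KM)$ frequencies in $\{0,\dots,M-1\}$, with repetitions allowed and $C$ absolute, such that every orthogonal projection $\Pi$ of rank at most $2K$ satisfies*

$$
\mathrm{Leb}\big\{u\in[0,1):\|\Pi v(u)\|^2>\tfrac12\big\}\le128K^2/M. \tag{6}
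$$

*The full list $0,\dots,M-1$ also satisfies (6).*

**Proof.** Let $d=2K$ and $\eta=1/(8d)$. The function $\Phi(x)=M^{-1}\sum_{k=0}^{M-1}e(kx)$ satisfies $|\Phi(x)|\le1/(2M\operatorname{dist}(x,\mathbb Z))$.

Draw $p$ frequencies independently and uniformly, and put $\hat\Phi(x)=p^{-1}\sum_le(k_lx)$. By Hoeffding's inequality, $|\hat\Phi(x)-\Phi(x)|>\eta/2$ has probability at most $4e^{-p\eta^2/16}$ at each $x$. The difference is $4\pi M$-Lipschitz. A union bound over $\lceil8\pi M/\eta\rceil$ equally spaced points therefore yields a list of the stated length with $\sup|\hat\Phi-\Phi|\le\eta$. For the full list, $\hat\Phi=\Phi$.

In both cases, $|\langle v(u),v(u')\rangle|\le1/(4d)$ whenever $u$ and $u'$ are at least $4d/M$ apart on the circle. Take a maximal collection $u_1,\dots,u_q$ of points so separated in the set in (6). The Gram matrix of the $v(u_i)$ has largest eigenvalue at most $1+q/(4d)$. Hence

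$$
\frac q2\le\sum_i\|\Pi v(u_i)\|^2\le d\Big(1+\frac q{4d}\Big),
$$

so $q\le4d$. By maximality, the set is covered by $4d$ arcs of length $8d/M$. ∎

The third lemma is the usual testing bound (see Tsybakov, 2009).

**Lemma 3.** *Let $P_0$ and $P_1$ be mixtures of models allowed in the definition of the risk. Suppose the laws they give to $\mathbf T$ have chi-square divergence at most one, and*

$$
P_0(\theta>\theta_0)+P_1(\theta<\theta_0+\Theta)\le\tfrac14 .
$$

*Then the risk is at least $\Theta/16$.*

**Proof.** The total variation distance is at most $1/2$. The test that compares $\hat\theta$ with $\theta_0+\Theta/2$ thus has error probabilities summing to at least $1/2$. Outside the two exceptional events, a test error forces $|\hat\theta-\theta|\ge\Theta/2$. So the two mean errors sum to at least $\Theta/8$. ∎

### 4.4 An arbitrary unknown delay law

**Theorem 2.** *Let $L>1$, and let $\mathcal K$ be the class of all laws on $[0,L]$.*

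*(a) Under G$(n,K)$ with $n\ge2$, and with an absolute constant $C$,*

$$
E\operatorname{Risk}(\mathbf R,\mathcal K)\le CbK^4\,n^{2/3}\log n .
$$

*(b) For every $\mathbf R$ with $n_*\ge1$, no estimator is unbiased for all $\kappa\in\mathcal K$. If $n_*\ge1000$, then*

$$
\operatorname{Risk}(\mathbf R,\mathcal K)\ge n_*^{2/3}/256 .
$$

**Proof of (a).** We may assume $K\le n$, since otherwise the zero estimator has error at most $bnK\le bK^2$. Note that $L\le K$, and that $|s|\le K$ on each span.

Let $M_*$ be the least power of two that is at least $n^{1/3}/\log n$; it satisfies $M_*\le n$. For each *level* $M=1,2,4,\dots,M_*$, fix a short list from Lemma 2. Altogether at most $CK^2\log^2n$ frequencies are used.

*Candidates.* Describe a law $\alpha$ by the numbers $\int e(ks)\,d\alpha$ and $\int s\,e(ks)\,d\alpha$ at these frequencies. Each has modulus at most $K$. Partition the range of each number into squares of diameter $n^{-4}$, and choose one law from every nonempty product cell. For the resulting set $\mathcal N$,

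$$
H:=\log(2|\mathcal N|^2)\le CK^2\log^3n .
$$

Let $\kappa^\circ$ be the candidate in the cell of the true law.

*Weights.* For a level $M$, a law $\alpha$ and an offset $r$, define $x_{\alpha,r}\in\mathbb C^p$ by

$$
(x_{\alpha,r})_l=\int\big(1+2\pi ik_l(s+r)\big)\,e\big(k_l(s+r)\big)\,\alpha(ds).
$$

By the choice of cells, $\|x_{\kappa,r}-x_{\kappa^\circ,r}\|\le CKMn^{-4}\le Cn^{-2}$.

Fix $\alpha,\beta\in\mathcal N$ and a burst. Let $\Pi$ project onto the linear span of the vectors $x_{\alpha,r}$ and $x_{\beta,r}$, with $r$ ranging over its offsets. This projection has rank at most $2K$. It depends on the shape of the burst, but not on its phase $u$.

Call the burst *good* at level $M$ if $\|\Pi v(u)\|^2\le1/2$. In that case set

$$
y=\frac{v(u)-\Pi v(u)}{\|v(u)-\Pi v(u)\|^2},\qquad\chi(s)=1-\operatorname{Re}\langle v(s),y\rangle .
$$

Then $\|y\|\le\sqrt2$ and $\chi(u)=0$, so (4) gives a balanced weight. It satisfies

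$$
|w|\le1+\sqrt2+2\sqrt2\pi KM\le12KM .
$$

For the reference spike at offset $r$,

$$
\int w\,d\kappa_j=1-\operatorname{Re}\langle x_{\kappa,r},y\rangle .
$$

If $\kappa^\circ\in\{\alpha,\beta\}$, then $y\perp x_{\kappa^\circ,r}$, so this integral is within $Cn^{-2}$ of one.

Let $M_i$ be the first level at which burst $i$ is good, and define $w_{\alpha\beta}$ on its span using that level. If there is no such level, set $M_i=2M_*$ and *discard* the burst by giving it weight zero. Off the spans, $w_{\alpha\beta}=0$.

*Size of the weights.* By (6) and G$(n,K)$, at every level $M$,

$$
\Pr(M_i>M\mid\text{earlier bursts})\le128K^3/M .
$$

Summing over levels gives, conditionally on the earlier bursts,

$$
E[M_i^2]\le CK^3M_*,\qquad E[M_i]\le CK^3\log(2M_*). \tag{7}
$$

We need these bounds uniformly over pairs. Suppose that, for each pair, $X_1,\dots,X_n\in[0,x_1]$ are adapted to the bursts and have conditional means at most $x_0$. Since $e^x\le1+2x$ on $[0,1]$, we have $E\exp(\sum X_i/x_1)\le\exp(2nx_0/x_1)$. Jensen's inequality then gives

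$$
E\max_{\alpha,\beta}\sum_iX_i\le2nx_0+x_1H. \tag{8}
$$

Thus $Z=\max_{\alpha,\beta}\sum_iM_i^2$ satisfies $EZ\le C(nK^3M_*+M_*^2H)$.

*The error.* Each span has $\nu$-measure at most $2K$. For any pair, at most $Z/(4M_*^2)$ bursts are discarded. There are at most $n^2$ reference spikes. Lemma 1 therefore applies, for every $\kappa$, to $\mathcal W=\{w_{\alpha\beta}\}$ with

$$
W=12KM_*,\qquad V=288K^3Z,\qquad Q=C+KZ/(4M_*^2).
$$

The resulting bound does not depend on $\kappa$. Its mean over $\mathbf R$ is at most

$$
CbK^4\Big(\sqrt{nM_*\log^3n}+M_*\log^3n+\frac n{M_*}\Big)\le CbK^4n^{2/3}\log n .
$$

**Proof of (b).** If $R_j$ covers an interval, then for some $\kappa\in\mathcal K$ the law $\kappa_j$ is uniform on that interval. Theorem 1 rules out an unbiased estimator.

For the lower bound, choose one covering spike for each covered interval. Viewed as single-spike bursts, they have phases in $[0,h]$. Put $M=\lceil n_*^{1/3}\rceil$ and $\epsilon=h/M$. Some segment $[a,a+\epsilon]\subset[0,h]$ contains the phases of $n'=\lceil n_*/M\rceil$ of these spikes. We have

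$$
n'\ge n_*^{2/3}/2\ge50,\qquad n'\epsilon^2\le2 .
$$

Let $\sigma$ be the uniform density on $[a,a+\epsilon]\cup[a+1,a+1+\epsilon]$, a subset of $[0,L]$. Each of the $n'$ spikes independently receives one target spike, and there are no other target spikes.

- Under $P_0$, the delay density is $\sigma$. The target spike is injected with probability $3/4$. Otherwise it is a background spike in the covered interval.
- Under $P_1$, it is always injected, with delay density $\frac34\sigma+\frac14\mathbb 1_{[a,a+1)}$.

All counts are zero or one, so (2) holds.

For a reference spike of phase $u$, the two densities in local time are

$$
\tfrac34\sigma+\tfrac14\mathbb 1_{[u,u+1)}\qquad\text{and}\qquad\tfrac34\sigma+\tfrac14\mathbb 1_{[a,a+1)} .
$$

They differ by $1/4$ on a set of length at most $2\epsilon$, on which both are at least $3/(8\epsilon)$. Their chi-square divergence is thus at most $\epsilon^2/3$. The divergence of the product laws is at most $e^{2/3}-1<1$, and superposing the spikes cannot increase it.

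Under $P_1$, $\theta=n'$. Under $P_0$, $\theta$ is binomial with parameters $n'$ and $3/4$, so Chebyshev's inequality gives $P_0(\theta>7n'/8)\le12/n'\le1/4$. Lemma 3 with $\Theta=n'/8$ completes the proof. ∎

### 4.5 Bounded delay densities

Call $\mathcal K$ *finite-dimensional* if, for some $d$ and all $\epsilon\le1/2$, it has an $\epsilon$-net of at most $\epsilon^{-d}$ laws in the Wasserstein-1 distance. This includes any family with a Lipschitz parametrization by a bounded Euclidean set.

**Theorem 3.** *Let $L>1$, and let $\mathcal K$ be a class of laws on $[0,L]$ with densities bounded by $D$. Suppose one of the following holds.*

1. **Condition 1 [Isolated spikes].** *$\mathbf R$ satisfies E$(n,A)$.*
2. **Condition 2 [Finite-dimensional family].** *$\mathbf R$ satisfies G$(n,K)$ and $\mathcal K$ is finite-dimensional.*

*Then, for $n\ge16$,*

$$
E\operatorname{Risk}(\mathbf R,\mathcal K)\le C\sqrt n\log n ,
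$$

*where $C$ depends only on $b,L,D$, and on $A$ or $(K,d)$.*

*Conversely, suppose Condition 1 holds and $\mathcal K$ contains the uniform laws on $[a,a+1]$ for $0\le a\le L-1$. Then $\operatorname{Risk}(\mathbf R,\mathcal K)\ge c\sqrt n\log n$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $L$ and $A$.*

**Proof.** *Upper bound under Condition 1.* Let $l_*=\lfloor\log_2\sqrt n\rfloor$. For each half-open dyadic arc $U$ of length $2^{-l}$, $2\le l\le l_*$, fix a periodic $C^1$ function $\phi_U$. It takes values in $[0,1]$, equals one on $U$, vanishes outside $U$ and its two neighbors, and satisfies $|\phi_U'|\le C2^l$.

The finitely many numbers $\mu_\kappa(\phi_U)$ are bounded over $\mathcal K$. Choose a finite candidate set such that every $\kappa\in\mathcal K$ has a candidate $\kappa^\circ$ matching all of them to within $1/n$.

Fix candidates $\alpha,\beta$, and put $x_U=(\mu_\alpha(\phi_U),\mu_\beta(\phi_U))\in\mathbb R^2$. At level $2$, declare all four arcs *active*. At each level, choose at most two active arcs $U'$ as *pivots*, so that every active $U$ satisfies

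$$
x_U=\sum_{U'}c_{UU'}\,x_{U'},\qquad|c_{UU'}|\le1 .
$$

If the active vectors span the plane, take a pair with the largest absolute determinant and apply Cramer's rule. Otherwise take a longest vector. This is the barycentric spanner of Awerbuch and Kleinberg (2004).

An active arc is *blocked* if it equals or adjoins a pivot, and *settled* otherwise. There are at most six blocked arcs. Their halves, at most twelve in number, are the active arcs of the next level. For a reference spike whose phase lies in a settled arc $U$, use (4) with

$$
\chi_U=1-\phi_U+\sum_{U'}c_{UU'}\,\phi_{U'} .
$$

This function vanishes on $U$, whatever the coefficients. Moreover, $\mu_\alpha(\chi_U)=\mu_\beta(\chi_U)=1$. Give weight zero to the spikes still blocked at level $l_*$. This defines $w_{\alpha\beta}$, with

$$
Q\le3+6An2^{-l_*}\le C\sqrt n .
$$

Let $\mathcal W$ consist of the weights produced by every possible sequence of pivot choices, with every assignment of coefficients $\pm1$. Each $w_{\alpha\beta}$ lies in its convex hull. A level offers at most $79$ pivot choices and $2^{24}$ sign patterns. Hence we may take $H\le C\log n$, however many candidates there are.

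For a spike settled at level $l$, we have $|\chi_U|\le3$ and $|\chi_U'|\le C2^l$. The derivative is supported on a set of length at most $6\cdot2^{-l}$ per period. Since $\nu\le(1+D)\mathrm{Leb}$, this spike contributes at most $C2^l$ to $\int w^2d\nu$. At most $12An2^{-l}$ spikes are settled at level $l$. Therefore $V\le Cn\log n$ and $W\le C\sqrt n$, and Lemma 1 gives the bound.

*Upper bound under Condition 2.* Use the weights from Theorem 2(a), with three changes:

- At level $M$, use the full list of frequencies.
- Let $M_*$ be the least power of two that is at least $\sqrt n$.
- Take the candidates to be an $n^{-2}$-net of $\mathcal K$, so that $H\le C\log n$.

A weight of level $M$ is $CM^2$-Lipschitz on its span. Replacing $\kappa$ by a nearest candidate $\kappa^\circ$ therefore changes each $\int w\,d\kappa_j$ by at most $C/n$. By Parseval's identity,

$$
\int_0^1(\chi')^2\le4\pi^2M\|y\|^2\le8\pi^2M .
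$$

Since $\nu\le(1+KD)\mathrm{Leb}$, burst $i$ contributes at most $CM_i$ to $\int w^2d\nu$.

By (7) and (8), $Z'=\max_{\alpha,\beta}\sum_iM_i$ has mean at most $Cn\log n$. For any pair, at most $Z'/(2M_*)$ bursts are discarded. Apply Lemma 1 with $V=CZ'$, $W=C\sqrt n$ and $Q=C(1+Z'/\sqrt n)$, and average over $\mathbf R$.

*Lower bound.* We use the second moment method over a family of overlapping alternatives, in the spirit of Arias-Castro et al. (2008). Let $\epsilon=n^{-1/2}$, and let $\gamma\le1/2$ be a positive constant chosen below. Each reference spike of phase $u_i>0$ independently receives one target spike.

Under $P_0$, this is a background spike in $[u_i-1,u_i)$ or $[u_i,u_i+1)$, in local time, with equal probabilities. Thus $\theta=0$.

For $a\in[0,h/2]$, define a model $P^a$ whose delay law is uniform on $[a,a+1]$. Put $x_i=u_i-a$ and

$$
\pi_i=\frac{\gamma\epsilon}{x_i}\,\mathbb 1\{\epsilon\le x_i<h/2\}.
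$$

The target spike is injected with probability $\pi_i$. It is a background spike in the first interval with probability $1/2$, and in the second with probability $1/2-\pi_i$. The spans are disjoint, so all counts are zero or one.

The likelihood ratio of this spike, relative to $P_0$, is

$$
1+2\pi_i\big(\mathbb 1_{[a,u_i)}-\mathbb 1_{[a+1,u_i+1)}\big).
$$

Let $\Lambda_a$ be the product of these ratios. For a second latency $a'$, with $\delta=|a-a'|\in(0,1/2]$,

$$
E_0[\Lambda_a\Lambda_{a'}]=\prod_i\big(1+4\pi_i\pi_i'\min(x_i,x_i')\big)
\le\exp\Big(4\gamma^2\epsilon^2\sum_{i:\,\pi_i\pi_i'>0}\frac1{\min(x_i,x_i')+\delta}\Big).
$$

Group the terms according to $\min(x_i,x_i')\in[k\epsilon,(k+1)\epsilon)$, $1\le k\le1/(2\epsilon)$. Each group has at most $An\epsilon$ terms. The sum is therefore at most

$$
An\int_0^{1/2}\frac{dz}{z+\delta}\le An\log(1/\delta).
$$

Hence $E_0[\Lambda_a\Lambda_{a'}]\le|a-a'|^{-4A\gamma^2}$.

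Let $P_1$ be the mixture of the $P^a$, with $a$ uniform on $[0,h/2]$. The average of $|a-a'|^{-4A\gamma^2}$ tends to one as $\gamma\to0$. We can thus fix $\gamma$, depending only on $A$ and $h$, so that the chi-square divergence of $P_1$ from $P_0$ is at most one.

Under each $P^a$, $\theta$ is a sum of independent Bernoulli variables. For large $n$, its mean satisfies

$$
\sum_i\pi_i\ge\frac{n\epsilon}{A}\sum_{1\le k\le h/(2\epsilon)-1}\frac{\gamma}{k+1}\ge c'\sqrt n\log n .
$$

By Chebyshev's inequality, $\theta\ge\frac12c'\sqrt n\log n$ with probability at least $3/4$ for large $n$. Lemma 3 completes the proof. ∎

## References

Amarasingham A, Harrison MT, Hatsopoulos NG, Geman S (2012) Conditional modeling and the jitter method of spike resampling. J Neurophysiol 107:517–531

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. Ann Stat 36:1726–1757

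Awerbuch B, Kleinberg R (2004) Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. Proc 36th ACM Symposium on Theory of Computing

Cai TT, Low MG (2004) Minimax estimation of linear functionals over nonconvex parameter spaces. Ann Stat 32:552–576

Chen Y, Li F, Schneider A, Nevmyvaka Y, Amarasingham A, Lam H (2023) Short-term temporal dependency detection under heterogeneous event dynamic with Hawkes processes. arXiv:2305.18412

Descary MH, Panaretos VM (2019) Functional data analysis by matrix completion. Ann Stat 47:1–38

English DF et al. (2017) Pyramidal cell-interneuron circuit architecture and dynamics in hippocampal networks. Neuron 96:505–520

Fujisawa S, Amarasingham A, Harrison MT, Buzsáki G (2008) Behavior-dependent short-term assembly dynamics in the medial prefrontal cortex. Nat Neurosci 11:823–833

Juditsky A, Nemirovski A (2018) Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355

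Kobayashi R et al. (2019) Reconstructing neuronal circuitry from parallel spike trains. Nat Commun 10:4468

Platkiewicz J, Saccomano Z, McKenzie S, English D, Amarasingham A (2019) Monosynaptic inference via finely-timed spikes. arXiv:1909.08553

Saccomano Z, McKenzie S, Rotstein HG, Amarasingham A (2024) A causal inference approach of monosynapses from spike trains. arXiv:2405.02786

Sansonnet L, Tuleau-Malot C (2013) A model of Poissonian interactions and detection of dependence. arXiv:1301.5802

Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer

## Supporting information

### S1 Appendix: A closed form for exponential delays

Let $\kappa$ have density $\tau^{-1}e^{-s/\tau}$ on $[0,\infty)$. The reference spikes cut the interval $[k,k+1]$ into pieces $[x,y]$. On each piece set

$$
g(t)=1-c_k(t-x)(y-t),\qquad c_k=\frac{6}{\sum(y-x)^3},
$$

where the sum runs over the pieces of that interval. Then $g$ is Lipschitz, equals one on $\mathbf R\cup\mathbb Z$, and integrates to zero over every interval. It follows that $w=g-\tau g'$ is balanced, and

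$$
\int w\,d\kappa_j=-\int_{R_j}^\infty\frac{d}{dt}\Big[g(t)e^{-(t-R_j)/\tau}\Big]dt=g(R_j)=1 .
$$

Thus $\mathbf T(w)$ is unbiased for every $\mathbf R$ and every $\tau$.

If no interval contains more than $\rho$ reference spikes, each interval has a piece of length at least $1/(\rho+1)$. This gives $|w|\le(3+6\tau)(\rho+1)^2$. Given the counts, the standard deviation is at most that bound times $|\mathbf T|^{1/2}$.

### S2 Appendix: Reference trains covered by the theorems

*Conditionally uniform trains.* Suppose the reference spikes are independent and uniform given their interval counts, and condition on those counts. Cut the train at every run of at least $\lceil L\rceil$ empty intervals. The resulting bursts are independent and have disjoint spans.

The positions of the $k$ spikes of a burst within their intervals form a uniform point of $[0,1)^k$. Write this point as $z+x(1,\dots,1)$, where $x$ is its smallest coordinate and $z$ lies on one of $k$ faces of unit volume. The Jacobian is one. At fixed $z$ the shape is constant, and the phase moves at unit speed with $x$. A set with phase sections of length at most $\epsilon$ therefore has probability at most $k\epsilon$. So G$(n,K)$ holds, with $K$ the largest burst size or span length.

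*Poisson trains.* Let the rate be constant on each of $t$ intervals and lie between two fixed positive numbers. Such a train is conditionally uniform. Disjoint blocks of $\lceil L\rceil$ intervals are empty independently, with probability bounded below. Burst sizes and span lengths thus have uniformly exponential tails, and $EK^4=O(\log^4t)$. Since $n\le t$, Theorem 2(a) gives an expected risk of $O(t^{2/3}\log^5t)$.

The interval $[k,k+1)$ is covered whenever a reference spike falls in $(k-h,k]$. These events are independent, with probabilities bounded below. Hence $n_*\ge ct$ with probability tending to one, and Theorem 2(b) gives the lower bound of order $t^{2/3}$.

*Isolated spikes.* Spikes with disjoint spans and independent uniform phases satisfy G$(n,\lceil L\rceil+1)$. They also satisfy E$(n,4)$ with probability tending to one, by Chernoff's bound on a partition into arcs of length about $n^{-1/2}/4$. The uniform laws in Theorem 3 form a finite-dimensional family. The rate in that theorem is therefore sharp under Condition 2 as well.
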